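\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}

\title{Optimal Rates for Ordered Momentum and Asynchronous SGD\\ with a Constant Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\def\e{{\bf e}}\def\g{{\bf g}}\def\h{{\bf h}}\def\dd{{\bf d}}
\def\uu{{\bf u}}\def\vv{{\bf v}}\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}\def\0{{\bf 0}}
\def\EB{{\mathbb E}}\def\RB{{\mathbb R}}\def\IB{{\mathbb I}}
\def\DM{{\mathcal D}}\def\FM{{\mathcal F}}\def\IM{{\mathcal I}}\def\OM{{\mathcal O}}
\def\PM{{\mathcal P}}\def\SM{{\mathcal S}}\def\UM{{\mathcal U}}
\maketitle

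\begin{abstract}
Ordered momentum (OrMo) is a way of adding momentum to asynchronous SGD (ASGD). For both methods, the known non-convex guarantees with a constant learning rate need either a bound on the delays or a bound $G$ on the gradients. In this paper, we show that neither is needed. With $K$ workers, $T$ iterations and arbitrary data-independent delays, OrMo with a constant learning rate attains the optimal rate $\OM(\sqrt{L\sigma^2/T}+KL/T)$ for every fixed momentum coefficient. This includes plain ASGD. We then allow the delays to depend on the training instances. Here the best known rate contains the term $(KLG/T)^{2/3}$. We replace it by $\sigma_q^{2q/(3q-2)}(KL/T)^{(2q-2)/(3q-2)}$, where $\sigma_q$ bounds only the $L^q$ norm of the gradient noise and $q\in[2,\infty]$. Finally, we prove a lower bound for zero-respecting asynchronous methods that matches the resulting rate for every $q$.
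\end{abstract}

\section{Introduction}
We study the stochastic optimization problem
\begin{align}\label{eq:problem}
\min_{\w\in\RB^d}F(\w)=\EB_{\xi\sim\DM}[f(\w;\xi)],
\end{align}
where $F$ is $L$-smooth and possibly non-convex, and the stochastic gradients have variance at most $\sigma^2$. We write $\Delta>0$ for an upper bound on the initial optimality gap. A rate is a bound on the expected squared gradient norm after $T$ stochastic gradients have been used.

In asynchronous SGD (ASGD), $K$ workers compute stochastic gradients in parallel and a server applies each one on arrival. No worker waits, but a gradient may be arbitrarily stale. Early analyses~\cite{lian,stich} depend on the maximum delay $\tau_{max}$. For a constant learning rate, the work in~\cite{koloskova} reduces this dependence to $\sqrt{K\tau_{max}}$. The works in~\cite{koloskova,mishchenko} remove it when the gradients are bounded by $G$, at the price of a term $(KLG\Delta/T)^{2/3}$. Shi, Yang and Li~\cite{ormo} introduce ordered momentum (OrMo) and extend the bounded gradient result to it.

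Existing results that avoid both $\tau_{max}$ and $G$ limit the effect of stale gradients by changing the algorithm. Delay-adaptive learning rates are used in~\cite{koloskova,mishchenko}, in the variant OrMo-DA of~\cite{ormo}, and in its extension to local updates~\cite{orlomo}. The works in~\cite{cohen,tyurin,attia,ringmaster} discard stale gradients. The work in~\cite{clipping} removes $\tau_{max}$ by clipping. Dahan et al.~\cite{dahan} reach the optimal rate with a fixed learning rate, using a different ordered momentum in which the total weight of a gradient decays exponentially with its delay. Its decay factor is tuned to $K$ and $T$.

The delays may also depend on the data, for example when long sequences take longer to process. Damping stale gradients can then bias training toward the fast instances. The best known non-convex rate in this setting~\cite{mishchenko,dahan} requires $\|\nabla f(\w;\xi)\|\le G$ and contains the term $(KLG\Delta/T)^{2/3}$. We know of no lower bound that separates this setting from that of data-independent delays.

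In this paper, we analyze OrMo with a constant learning rate and make no change to the algorithm. Table~\ref{tab:rates} compares the rates. Our contributions are the following:
\begin{itemize}
\item For data-independent delays, we remove the bounded gradient assumption and the $T^{-2/3}$ term from Theorem~1 of~\cite{ormo}. The leading term of our rate does not depend on the momentum coefficient $\beta$, which also improves Theorem~2 of~\cite{ormo}. As far as we know, the case $\beta=0$ is the first proof that plain ASGD attains the optimal rate under arbitrary data-independent delays.
\item For data-dependent delays, we improve the rate of~\cite{mishchenko,dahan}. Our bound depends on a moment of the noise instead of $G$. It allows unbounded gradients and unbounded noise.
\item We prove a matching lower bound. Under a variance bound alone, data-dependent delays cost a factor $\sqrt K$ in the leading term. Under a bound on any higher moment, they affect only lower-order terms.
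\end{itemize}

\begin{table}[t]\small\centering
\caption{Non-convex rates up to absolute constants, with $S=\sqrt{L\Delta\sigma^2/T}$, $\delta=KL\Delta/T$ and $R_q$ as in~\eqref{eq:Rq}. The dependence on $\beta$ in~\cite{ormo} is read from the proofs there.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Method & Additional requirement & Rate\\ \midrule
\multicolumn{3}{l}{\emph{Data-independent delays}}\\
ASGD~\cite{koloskova} & bounded delays & $S+\delta\sqrt{\tau_{max}/K}$\\
ASGD~\cite{koloskova,mishchenko} & bounded gradients & $S+\delta+(G\delta)^{2/3}$\\
OrMo~\cite{ormo} & bounded gradients & $S+\delta+(G\delta/(1-\beta))^{2/3}$\\
OrMo-DA~\cite{ormo} & stale gradients damped & $S/\sqrt{1-\beta}+\delta/(1-\beta)$\\
Variants in~\cite{koloskova,mishchenko,dahan} & stale gradients damped & $S+\delta$\\
OrMo and ASGD (Theorem~\ref{thm:indep}) & none & $S+\delta/(1-\beta)$\\ \midrule
\multicolumn{3}{l}{\emph{Data-dependent delays}}\\
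Methods of~\cite{mishchenko,dahan} & bounded gradients & $S+L\Delta/T+(G\delta)^{2/3}$\\
OrMo and ASGD (Theorem~\ref{thm:dep}) & noise moment, $q\ge2$ & $S+\delta/(1-\beta)+\min\{R_2,R_q\}$\\
Lower bound (Theorem~\ref{thm:lower}) & zero-respecting method & $\min\{L\Delta,\ S+\delta+\min\{R_2,R_q\}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{0,\ldots,n-1\}$, $j^+=\max\{j,0\}$, and $\IB(\cdot)$ for an indicator. We use the conventions $0^0=1$ and $1/0=\infty$. In our theorems, $\OM(\cdot)$ hides only absolute constants.

The server first sends a deterministic $\w_0$ to all $K$ workers. At iteration $t\in[T]$, it receives one gradient, forms $\w_{t+1}$, and sends $\w_{t+1}$ to the worker that has just finished. We call one gradient computation a \emph{job} and label the jobs in the order in which they start. The $K$ initial jobs have labels $1-K,\ldots,0$, and job $j\ge1$ is computed at $\w_j$. The gradient and the noise of job $j$ are
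\[
\g_j=\nabla f(\w_{j^+};\xi_j),\qquad \e_j=\g_j-\nabla F(\w_{j^+}),
\]
where the instances $\xi_j\sim\DM$ are independent. Let $j_t$ be the job received at iteration $t$. Its delay is $t-j_t^+$, and $j_t^+$ is the index called $ite(k_t,t)$ in~\cite{ormo}. The jobs pending just before iteration $t$ form the set
\begin{align}\label{eq:pending}
\PM_t=\{1-K,\ldots,t\}\setminus\{j_0,\ldots,j_{t-1}\},\qquad |\PM_t|=K.
\end{align}
The protocol requires only that $j_t\in\PM_t$, so the delays are not bounded.

Let $\omega$ denote the randomness of the cluster, independent of the instances. Let $\FM_t$ be the $\sigma$-algebra generated by $\omega$ and the $\xi_j$ with $j\le t$. We consider two settings:
\begin{itemize}
\item \emph{Data-independent delays}: the sequence $(j_t)$ is a function of $\omega$. This is the setting of the proofs in~\cite{ormo}.
\item \emph{Data-dependent delays}: each $j_t$ is $\FM_t$-measurable. Thus an adversary may inspect the whole history, including all pending gradients, before choosing which gradient arrives next.
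\end{itemize}

Algorithm~\ref{alg:ormo} states OrMo in this notation. It satisfies $I_{t+1}=\lceil t/K\rceil$. The number $\lceil j/K\rceil=\lceil j^+/K\rceil$ is the index of the gradient group of job $j$, and each group has $K$ jobs. For $\beta=0$, the algorithm is plain ASGD: $\w_{t+1}=\w_t-\eta\g_{j_t}$.

\begin{algorithm}[t]
\caption{OrMo~\cite{ormo} (server)}\label{alg:ormo}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $K$, $T$, $\w_0$, learning rate $\eta>0$, momentum coefficient $\beta\in[0,1)$;
\STATE Set $\uu_0=\0$ and $I_0=0$, and start $K$ jobs at $\w_0$;
\FOR{$t=0$ \textbf{to} $T-1$}
\IF{$\lceil t/K\rceil>I_t$}
\STATE $\w_{t+\frac12}=\w_t-\beta\uu_t$, $\uu_{t+\frac12}=\beta\uu_t$, $I_{t+1}=I_t+1$;
\ELSE
\STATE $\w_{t+\frac12}=\w_t$, $\uu_{t+\frac12}=\uu_t$, $I_{t+1}=I_t$;
\ENDIF
\STATE Receive $\g_{j_t}$ and set $a_t=I_{t+1}-\lceil j_t/K\rceil$;
\STATE $\uu_{t+1}=\uu_{t+\frac12}+\beta^{a_t}\eta\g_{j_t}$, $\ \w_{t+1}=\w_{t+\frac12}-\frac{1-\beta^{a_t+1}}{1-\beta}\eta\g_{j_t}$;
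\STATE Start job $t+1$ at $\w_{t+1}$ on the free worker;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Ordered Momentum with a Constant Learning Rate}
We begin by rewriting OrMo as a sequence of long steps. We then derive both upper bounds from one deterministic inequality, and end with the lower bound. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Reformulation of OrMo}
Define the effective learning rate and the usual heavy-ball auxiliary sequence~\cite{ghadimi,ormo} by
\[
\gamma=\frac{\eta}{1-\beta},\qquad \y_t=\w_t-\frac{\beta}{1-\beta}\uu_t .
\]
For $1\le t\le T$ and $1-K\le j\le t-1$, let $c_{t,j}=\beta^{I_t-\lceil j/K\rceil+1}\in[0,1]$.

\begin{lemma}\label{lem:y}
We have $\y_0=\w_0$ and
\[
\y_{t+1}=\y_t-\gamma\g_{j_t},\qquad \w_t-\y_t=\gamma\sum_{r\in[t]}c_{t,j_r}\g_{j_r}.
\]
Every row sum and every column sum of $(c_{t,j})$ is at most $\frac{K\beta}{1-\beta}$.
\end{lemma}

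Fix a positive integer $B$. Split the indexes $0,\ldots,T$ into blocks of length $B$, the last of which may be shorter. Let $b(t)=\lfloor t/B\rfloor$ be the block of $t$, and let $n=b(T)$. We call iteration $t\in[T]$ \emph{crossing} if $b(j_t^+)<b(t)$, that is, if it applies a gradient computed at a parameter of an earlier block.

\begin{lemma}\label{lem:cross}
For each $i$, at most $K$ crossing iterations satisfy $b(t)=i$, and at most $K$ crossing iterations satisfy $b(j_t^+)=i$.
\end{lemma}

The analyses in~\cite{mishchenko,ormo} use a virtual iterate that applies each gradient when its job starts. A pending gradient then contributes an error at every iteration until it arrives. In our analysis, a crossing gradient is charged once, to the block in which it started. We take $B$ of order $1/(\gamma L)$, so that $\nabla F$ changes little within a block. A block then makes about $B$ useful steps, while by Lemma~\ref{lem:cross} it sends and receives at most $K$ crossing gradients. If $B$ is a large enough multiple of $K$, its progress pays for these gradients, however late they arrive.

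Blocks of this length have been used for incremental gradient methods~\cite{incremental} and for ASGD~\cite{asgrad}, where the resulting bounds still involve $\tau_{max}$ or $G$. What removes both quantities here is the use of the two counts in Lemma~\ref{lem:cross} together.

\subsection{Convergence Analysis}
\begin{assumption}\label{as:var}
For all $\w$, $\EB_\xi[\nabla f(\w;\xi)]=\nabla F(\w)$ and $\EB_\xi\|\nabla f(\w;\xi)-\nabla F(\w)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:smooth}
$\nabla F$ is $L$-Lipschitz, where $L>0$.
\end{assumption}
\begin{assumption}\label{as:gap}
$F^*=\inf F$ is finite and $F(\w_0)-F^*\le\Delta$.
\end{assumption}
Assumption~\ref{as:smooth} is the form of smoothness used in the proofs of~\cite{ormo}. The next assumption is used only for data-dependent delays. For $q=2$ we set $\sigma_2=\sigma$, and it adds nothing to Assumption~\ref{as:var}.
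\begin{assumption}\label{as:moment}
For some $q\in[2,\infty]$ and $\sigma_q\ge\sigma$, and for all $\w$, $(\EB_\xi\|\nabla f(\w;\xi)-\nabla F(\w)\|^q)^{1/q}\le\sigma_q$. For $q=\infty$, the left side is the essential supremum.
\end{assumption}

Suppose that $\gamma\le\frac{1-\beta}{90KL}$, and set $B=\lfloor\frac1{10\gamma L}\rfloor$. Since $\frac{1}{10\gamma L}\ge\frac{9K}{1-\beta}\ge9$, we have
\begin{align}\label{eq:B}
\frac{K}{1-\beta}\le\frac B8,\qquad \gamma LB\le\frac1{10},\qquad \frac1B\le12\gamma L .
\end{align}
For $0\le r<t\le T$, let $\theta_{t,r}=c_{t,j_r}-\IB(b(r)=b(t))$. The noise enters our analysis only through
\[
E_1=\frac1B\sum_{i\in[n]}\Big\|\sum_{t=iB}^{(i+1)B-1}\e_{j_t}\Big\|^2,\qquad
E_2=\frac1{B^2}\sum_{t=1}^T\Big\|\sum_{r\in[t]}\theta_{t,r}\e_{j_r}\Big\|^2 .
\]

\begin{proposition}\label{prop:path}
Let Assumptions~\ref{as:smooth} and~\ref{as:gap} hold, and let $\gamma\le\frac{1-\beta}{90KL}$. For every arrival order and every realization of the noise, Algorithm~\ref{alg:ormo} satisfies
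\[
\sum_{t=0}^T\|\nabla F(\w_t)\|^2\le\frac{8\Delta}{\gamma}+11E_1+E_2 .
\]
\end{proposition}

For data-independent delays, $E_1$ and $E_2$ are easy to bound because the noise vectors are orthogonal in expectation.

\begin{theorem}\label{thm:indep}
Let Assumptions~\ref{as:var}, \ref{as:smooth} and~\ref{as:gap} hold, and let the delays be data-independent. For all $T\ge1$, $\beta\in[0,1)$ and $\eta=(1-\beta)\gamma$ with $\gamma\le\frac{1-\beta}{90KL}$, Algorithm~\ref{alg:ormo} satisfies
\[
\frac1T\sum_{t=1}^T\EB\|\nabla F(\w_t)\|^2\le\frac{8\Delta}{\gamma T}+150\gamma L\sigma^2 .
\]
In particular, $\gamma=\min\big\{\frac{1-\beta}{90KL},\sqrt{\frac{\Delta}{L\sigma^2T}}\big\}$ gives
\[
\frac1T\sum_{t=1}^T\EB\|\nabla F(\w_t)\|^2\le\OM\left(\sqrt{\frac{L\Delta\sigma^2}{T}}+\frac{KL\Delta}{(1-\beta)T}\right).
\]
\end{theorem}

\begin{remark}\label{rem:compare}
If the gradients are bounded by $G$, the left side is also at most $G^2$. Since $\min\{x,G^2\}\le(Gx)^{2/3}$ for $x\ge0$, Theorem~\ref{thm:indep} then recovers the rate in Theorem~1 of~\cite{ormo}, including its dependence on $\beta$. Compared with Theorem~2 of~\cite{ormo}, it needs no delay-adaptive learning rate, weights all iterates equally, and saves a factor $(1-\beta)^{-1/2}$ in the leading term.
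\end{remark}

For data-dependent delays, the noise of the arriving gradient need not have mean zero. The resulting loss is measured by
\begin{align}\label{eq:Rq}
R_q=\sigma_q^{\frac{2q}{3q-2}}\left(\frac{KL\Delta}{T}\right)^{\frac{2q-2}{3q-2}},\quad\text{so that}\quad
R_2=\sqrt{\frac{KL\Delta\sigma^2}{T}},\quad R_\infty=\left(\frac{KL\Delta\sigma_\infty}{T}\right)^{\frac23}.
\end{align}

\begin{theorem}\label{thm:dep}
Let Assumptions~\ref{as:var}--\ref{as:moment} hold, and let the delays be data-dependent. For all $T\ge1$, $\beta\in[0,1)$ and $\eta=(1-\beta)\gamma$ with $\gamma\le\frac{1-\beta}{90KL}$, Algorithm~\ref{alg:ormo} satisfies
\[
\frac1T\sum_{t=1}^T\EB\|\nabla F(\w_t)\|^2\le\frac{8\Delta}{\gamma T}+516\gamma L\sigma^2+86\sigma_q^2(12\gamma KL)^{2-\frac2q}.
\]
In particular, with $R=\min\{R_2,R_q\}$, the choice $\gamma=\min\big\{\frac{1-\beta}{90KL},\sqrt{\frac{\Delta}{L\sigma^2T}},\frac{\Delta}{TR}\big\}$ gives
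\[
\frac1T\sum_{t=1}^T\EB\|\nabla F(\w_t)\|^2\le\OM\left(\sqrt{\frac{L\Delta\sigma^2}{T}}+\frac{KL\Delta}{(1-\beta)T}+R\right).
\]
\end{theorem}

\begin{remark}
The closest earlier result is that of~\cite{dahan}, which assumes $\|\nabla f(\w;\xi)\|\le G$. In that case Assumption~\ref{as:moment} holds with $\sigma_\infty=2G$, and for fixed $\beta$ Theorem~\ref{thm:dep} recovers their rate, as in Remark~\ref{rem:compare}. The term $R$ is smaller than their $(KLG\Delta/T)^{2/3}$ when the noise is small compared with $G$, and it is finite when no bound $G$ exists. For every $q>2$, $R_q$ decays faster than $T^{-1/2}$, so the leading term does not depend on $K$.
\end{remark}

\subsection{Lower Bound}
Let $\UM_t=\bigcup_{r\in[t]}\supp(\g_{j_r})$ be the set of coordinates that are nonzero in some gradient received before iteration $t$. Following~\cite{carmon,arjevani}, we call a possibly randomized server \emph{zero-respecting} if $\supp(\w_t)\subseteq\UM_t$ for all $t$ and its output $\bar\w$ satisfies $\supp(\bar\w)\subseteq\UM_T$. In particular, $\w_0=\0$. This class contains OrMo started at $\0$, and it allows gradients to be reweighted, discarded, batched or clipped.

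\begin{theorem}\label{thm:lower}
Let $L,\Delta>0$, $q\in[2,\infty]$, $\sigma_q\ge\sigma\ge0$ and $T\ge K\ge1$. There are a problem~\eqref{eq:problem} satisfying Assumptions~\ref{as:var}--\ref{as:moment} and data-dependent delays such that every zero-respecting server has
\[
\EB\|\nabla F(\bar\w)\|^2\ge10^{-7}\min\left\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{T}}+\frac{KL\Delta}{T}+\min\{R_2,R_q\}\right\}.
\]
The delays come from identical workers whose computation time depends only on the training instance. Without the term $\min\{R_2,R_q\}$, the bound holds with data-independent delays.
\end{theorem}

The minimum with $L\Delta$ is unavoidable, because $\|\nabla F(\w_0)\|^2\le2L\Delta$. Hence Theorems~\ref{thm:indep} and~\ref{thm:dep} are optimal up to constants for every fixed $\beta$. The case $q=2$ also shows that Theorem~\ref{thm:indep} fails without the independence of the delays.

The construction uses the zero-chain idea of~\cite{carmon}, the randomly revealed and smoothly gated coordinates of~\cite{arjevani}, and a timing argument in the spirit of~\cite{tyurin}. The first two terms are known under a variance bound~\cite{arjevani,tyurin}. We prove them so that the comparison is complete under Assumption~\ref{as:moment}. The new term is $\min\{R_2,R_q\}$. It arises when the rare instances that reveal a new coordinate are also the slow ones.

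\begin{remark}
Optimality here refers to the worst case over delays for given $K$ and $T$, among zero-respecting servers whose workers never wait. Methods that discard gradients can be faster for particular delay patterns or worker speeds~\cite{attia,tyurin,ringmaster}. We do not prove that the factor $1/(1-\beta)$ is necessary, and we have not optimized the constants.
\end{remark}

\section{Conclusion}
We have shown that OrMo and plain ASGD, with a constant learning rate, need neither bounded delays nor bounded gradients to attain the optimal non-convex rate. For data-dependent delays, we have determined the optimal rate in terms of the moments of the noise, and the same algorithms attain it.

\appendix
\section{Proof Details}\label{app:proofs}
\subsection{Reformulation of OrMo}
\subsubsection{Proof of Lemma~\ref{lem:y}}
\begin{proof}
The half step in lines 4--8 leaves $\w-\frac{\beta}{1-\beta}\uu$ unchanged, because $\beta+\frac{\beta^2}{1-\beta}=\frac{\beta}{1-\beta}$. Line 10 changes this quantity by
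\[
-\frac{1-\beta^{a_t+1}}{1-\beta}\eta\g_{j_t}-\frac{\beta^{a_t+1}}{1-\beta}\eta\g_{j_t}=-\gamma\g_{j_t}.
\]
This is the first identity. Next, $\uu_{t+1}=\beta^{I_{t+1}-I_t}\uu_t+\beta^{a_t}\eta\g_{j_t}$, so induction gives $\uu_t=\eta\sum_{r\in[t]}\beta^{I_t-\lceil j_r/K\rceil}\g_{j_r}$. Multiplying by $\frac\beta{1-\beta}$ gives the second identity.

For $t\ge1$ we have $I_t=\lceil(t-1)/K\rceil$. Hence in any row or column of $(c_{t,j})$, the exponents are positive integers and each occurs at most $K$ times. The sum is therefore at most $K\sum_{s\ge1}\beta^s$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:cross}}
\begin{proof}
Let $t$ be crossing. If $b(t)=i$, then $j_t<iB\le t$, so $j_t\in\PM_{iB}$. If $b(j_t^+)=i$, then $j_t<(i+1)B\le t$, so $j_t\in\PM_{(i+1)B}$. The labels $j_t$ are distinct, and each of these sets has $K$ elements by~\eqref{eq:pending}.
\end{proof}

\subsection{Convergence Analysis}
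\subsubsection{Proof of Proposition~\ref{prop:path}}
\begin{proof}
For $0\le i\le n$ and $0\le t\le T$, let $\h_i=\nabla F(\y_{iB})$ and $\dd_t=\nabla F(\w_t)-\h_{b(t)}$. Define
\[
H=B\sum_{i=0}^n\|\h_i\|^2,\qquad D=\sum_{t=0}^T\|\dd_t\|^2,\qquad A=\sum_{t\in[T]}\|\nabla F(\w_{j_t^+})\|^2 .
\]

\underline{Step 1: the applied gradients.} We have $\dd_0=\0$, and each positive index occurs at most once among the $j_t^+$. Thus
\begin{align}\label{eq:dsum}
\sum_{t\in[T]}\|\dd_{j_t^+}\|^2\le D .
\end{align}
For each $i$, the iterations with $b(j_t^+)=i$ consist of at most $B$ non-crossing ones and, by Lemma~\ref{lem:cross}, at most $K$ crossing ones. Since $\nabla F(\w_{j_t^+})=\h_{b(j_t^+)}+\dd_{j_t^+}$ and $K\le B/8$,
\begin{align}\label{eq:A}
A\le2(B+K)\sum_{i=0}^n\|\h_i\|^2+2D\le\frac94H+2D .
\end{align}

\underline{Step 2: the drift within a block.} By Lemma~\ref{lem:y},
\[
\w_t-\y_{b(t)B}=(\w_t-\y_t)+(\y_t-\y_{b(t)B})=\gamma\sum_{r\in[t]}\theta_{t,r}\big(\nabla F(\w_{j_r^+})+\e_{j_r}\big).
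\]
By Lemma~\ref{lem:y} and~\eqref{eq:B},
\begin{align}\label{eq:theta}
|\theta_{t,r}|\le1,\qquad \sum_{r\in[t]}|\theta_{t,r}|\le\frac{9B}8,\qquad \sum_{t=r+1}^T|\theta_{t,r}|\le\frac{9B}8 .
\end{align}
The Cauchy--Schwarz inequality then gives
\[
\sum_{t=1}^T\Big\|\sum_{r\in[t]}\theta_{t,r}\nabla F(\w_{j_r^+})\Big\|^2
\le\frac{9B}8\sum_{t=1}^T\sum_{r\in[t]}|\theta_{t,r}|\,\|\nabla F(\w_{j_r^+})\|^2\le\frac{81B^2}{64}A .
\]
Using $\|\dd_t\|\le L\|\w_t-\y_{b(t)B}\|$, $\gamma LB\le\frac1{10}$ and~\eqref{eq:A}, we obtain
\[
D\le2(\gamma LB)^2\Big(\frac{81}{64}A+E_2\Big)\le\frac A{36}+\frac{E_2}{50}\le\frac H{16}+\frac D{18}+\frac{E_2}{50}.
\]
Therefore
\begin{align}\label{eq:D}
D\le\frac H{15}+\frac{E_2}{45}.
\end{align}

\underline{Step 3: the error of a block.} For $i\in[n]$, Lemma~\ref{lem:y} gives $\y_{(i+1)B}=\y_{iB}-\gamma B(\h_i+\vv_i)$, where
\[
B\vv_i=\sum_{t:\,b(t)=i}\e_{j_t}+\sum_{t:\,b(t)=i}\dd_{j_t^+}+\sum_{t:\,b(t)=i}\big(\h_{b(j_t^+)}-\h_i\big).
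\]
The second sum has $B$ terms. Only crossing iterations contribute to the third, so it has at most $K$ nonzero terms. By~\eqref{eq:dsum} and both counts in Lemma~\ref{lem:cross},
\begin{align}
B\sum_{i\in[n]}\|\vv_i\|^2
&\le3E_1+3D+\frac{6K}B\sum_{t\text{ crossing}}\big(\|\h_{b(j_t^+)}\|^2+\|\h_{b(t)}\|^2\big)\nonumber\\
&\le3E_1+3D+\frac{12K^2}{B^2}H\le3E_1+3D+\frac3{16}H .\label{eq:v}
\end{align}

\underline{Step 4: descent.} Since $\gamma BL\le1$, Assumption~\ref{as:smooth} gives, for $i\in[n]$,
\[
F(\y_{(i+1)B})-F(\y_{iB})\le-\gamma B\langle\h_i,\h_i+\vv_i\rangle+\frac{\gamma B}2\|\h_i+\vv_i\|^2
=\frac{\gamma B}2\big(\|\vv_i\|^2-\|\h_i\|^2\big).
\]
For the last block, $F^*\le F(\y_{nB}-\gamma B\h_n)\le F(\y_{nB})-\frac{\gamma B}2\|\h_n\|^2$. We add these inequalities and apply~\eqref{eq:v} and~\eqref{eq:D}:
\[
H\le\frac{2\Delta}\gamma+B\sum_{i\in[n]}\|\vv_i\|^2\le\frac{2\Delta}\gamma+3E_1+\frac{E_2}{15}+\Big(\frac15+\frac3{16}\Big)H .
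\]
As $\frac15+\frac3{16}\le\frac25$, it follows that $H\le\frac{10\Delta}{3\gamma}+5E_1+\frac{E_2}9$. Finally,
\[
\sum_{t=0}^T\|\nabla F(\w_t)\|^2\le2H+2D\le\frac{32}{15}H+\frac{2}{45}E_2\le\frac{8\Delta}\gamma+11E_1+E_2 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:indep}}
In both delay settings, induction shows that $\w_{t+1}$ and $\uu_{t+1}$ are $\FM_t$-measurable. Hence $\w_{j^+}$ is $\FM_{j-1}$-measurable, while $\xi_j$ is independent of $\FM_{j-1}$. By Assumption~\ref{as:var},
\begin{align}\label{eq:mds}
\EB[\e_j\mid\FM_{j-1}]=\0,\qquad \EB[\|\e_j\|^2\mid\FM_{j-1}]\le\sigma^2 .
\end{align}

\begin{proof}
Condition on $\omega$. The distinct labels $j_t$ and the coefficients $\theta_{t,r}$ are then deterministic. By~\eqref{eq:mds}, the cross terms in $E_1$ and $E_2$ have mean zero. With~\eqref{eq:theta}, this gives
\[
\EB E_1\le n\sigma^2\le\frac{T\sigma^2}B,\qquad \EB E_2\le\frac{9T\sigma^2}{8B}.
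\]
By~\eqref{eq:B}, $\EB[11E_1+E_2]\le150\gamma L\sigma^2T$. Proposition~\ref{prop:path} gives the first claim, and substituting $\gamma$ gives the second.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:dep}}
We use a moment estimate for adaptively chosen subsets, of a kind that is standard in robust mean estimation~\cite{resilience}.

\begin{lemma}\label{lem:select}
Let Assumption~\ref{as:moment} hold. Let $\IM$ be a deterministic set of jobs, with deterministic weights $\lambda_j\in[0,1]$ such that $\sum_{j\in\IM}\lambda_j\le\Lambda$. Every random subset $\SM\subseteq\IM$ with $|\SM|\le k$ satisfies
\[
\EB\sum_{j\in\SM}\lambda_j^2\|\e_j\|^2\le k^{1-\frac2q}\Lambda^{\frac2q}\sigma_q^2 .
\]
\end{lemma}
\begin{proof}
The case $q=\infty$ is immediate. Otherwise, H\"older's inequality bounds the sum by $k^{1-2/q}(\sum_{j\in\IM}\lambda_j^q\|\e_j\|^q)^{2/q}$. Now apply Jensen's inequality, $\lambda_j^q\le\lambda_j$ and $\EB\|\e_j\|^q\le\sigma_q^q$.
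\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Let $V=K^{2-2/q}B^{2/q}\sigma_q^2$. We rewrite each noise sum in the order in which the jobs start, where~\eqref{eq:mds} applies, and then correct for the pending jobs.

\underline{Step 1: sums within a block.} For $0\le i\le n$, let
\[
\SM_i=\PM_{iB}\cap\{j_r:r\in[T],\ b(r)=i\},\qquad X_i=\sum_{j\in\SM_i}\|\e_j\| .
\]
The sets $\SM_i$ are disjoint and each has at most $K$ elements. For $1\le k\le n+1$, the union of $\SM_0,\ldots,\SM_{k-1}$ lies in $\{1-K,\ldots,(k-1)B\}$, which has at most $kB$ elements. The Cauchy--Schwarz inequality and Lemma~\ref{lem:select} give
\begin{align}\label{eq:X}
\sum_{i\in[k]}\EB X_i^2\le K(kK)^{1-\frac2q}(kB)^{\frac2q}\sigma_q^2=kV .
\end{align}
For $iB\le t\le\min\{(i+1)B,T\}$, the definition~\eqref{eq:pending} gives
\begin{align}\label{eq:split1}
\sum_{r=iB}^{t-1}\e_{j_r}=\sum_{j=iB+1}^{t}\e_j-\sum_{j\in\PM_t,\ j>iB}\e_j+\sum_{j\in\PM_{iB}\setminus\PM_t}\e_j .
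\end{align}
The first sum on the right has second moment at most $B\sigma^2$ by~\eqref{eq:mds}. The second runs over at most $K$ jobs from a deterministic set of at most $B$ jobs. Its second moment is at most $V$, by the Cauchy--Schwarz inequality and Lemma~\ref{lem:select}. The third has norm at most $X_i$, because $\PM_{iB}\setminus\PM_t\subseteq\SM_i$. Taking $t=(i+1)B$ for $i\in[n]$ and using~\eqref{eq:X}, we get
\[
\EB E_1\le\frac{3n}B(B\sigma^2+2V)\le3T\Big(\frac{\sigma^2}B+\frac{2V}{B^2}\Big).
\]

\underline{Step 2: sums with momentum weights.} For $1\le t\le T$,
\begin{align}\label{eq:split2}
\sum_{r\in[t]}c_{t,j_r}\e_{j_r}=\sum_{j=1-K}^{t-1}c_{t,j}\e_j-\sum_{j\in\PM_t,\ j<t}c_{t,j}\e_j .
\end{align}
The weights $c_{t,j}$ are deterministic, because OrMo weights a gradient by its label and not by its arrival time. They sum to at most $B$. As in Step 1, the two sums on the right have second moments at most $B\sigma^2$ and $V$.

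The vector $\sum_{r\in[t]}\theta_{t,r}\e_{j_r}$ equals~\eqref{eq:split2} minus~\eqref{eq:split1} with $i=b(t)$. It is thus a sum of five terms, and
\[
\EB\Big\|\sum_{r\in[t]}\theta_{t,r}\e_{j_r}\Big\|^2\le5\big(2B\sigma^2+2V+\EB X_{b(t)}^2\big).
\]
By~\eqref{eq:X}, $\sum_{t=1}^T\EB X_{b(t)}^2\le\min\{B,T\}(n+1)V\le2TV$. Hence $\EB E_2\le10T(\frac{\sigma^2}B+\frac{2V}{B^2})$.

\underline{Step 3: the rate.} Since $V/B^2=\sigma_q^2(K/B)^{2-2/q}$, Proposition~\ref{prop:path} yields
\[
\frac1T\sum_{t=1}^T\EB\|\nabla F(\w_t)\|^2\le\frac{8\Delta}{\gamma T}+\frac{43\sigma^2}B+86\sigma_q^2\Big(\frac KB\Big)^{2-\frac2q}.
\]
The first claim follows from $1/B\le12\gamma L$. It also holds with $2$ in place of $q$, so for the second claim we may assume $R=R_q$. With $\delta=KL\Delta/T$, the definition~\eqref{eq:Rq} reads
\begin{align}\label{eq:Rid}
R_q^{3-\frac2q}=\sigma_q^2\,\delta^{2-\frac2q}.
\end{align}
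If $\sigma_q=0$, the last term of the bound vanishes. Otherwise $\gamma KL\le\delta/R_q$, and~\eqref{eq:Rid} gives $\sigma_q^2(\gamma KL)^{2-2/q}\le R_q$. Also, $\gamma L\sigma^2\le\sqrt{L\Delta\sigma^2/T}$ and $\frac{\Delta}{\gamma T}\le\frac{90\delta}{1-\beta}+\sqrt{L\Delta\sigma^2/T}+R$. This proves the second claim.
\end{proof}

\subsection{Lower Bound}
\subsubsection{Construction}
Fix integers $N,m\ge1$ and $p\in(0,1]$. The variable $\x=(x_{i,l})$ has rows $i=1,\ldots,N$ and columns $l=1,\ldots,m$. We use three scalar functions:
\begin{itemize}
\item $\phi(s)=1+\tanh s$. It satisfies $0<\phi<2$, $0<\phi'\le1$, $|\phi''|\le1$, $\phi(0)=\phi'(0)=1$, $\phi(1)>\frac74$, and $\phi'\ge\frac25$ on $[-1,1]$.
\item $\psi(s)=\int_0^s\max\{-1,\min\{v,0\}\}\,dv$. It is nonnegative, and $\psi'$ is $1$-Lipschitz with values in $[-1,0]$.
\item $\Psi(z)=3v^2-2v^3$, where $v=\min\{1,(4z-5)^+\}$. We have $\Psi=\Psi'=0$ for $z\le\frac54$ and $\Psi=1$ for $z\ge\frac32$. Since $\Psi'=24v(1-v)$, the derivative is $96$-Lipschitz, $0\le\Psi'\le6$, and $(\Psi')^2\le192\Psi$.
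\end{itemize}
Let $z_i=\frac1m\sum_l\phi(x_{i,l})$ for $1\le i\le N$, and set $z_0=2$ and $z_{N+1}=0$. Write $\Psi_i=\Psi(z_i)$. A training instance is a pair $\xi=(l_*,\chi)$, where $l_*$ is uniform on $\{1,\ldots,m\}$ and $\chi$ is an independent Bernoulli variable with mean $p$. Define
\[
\bar F(\x)=\sum_{i,l}\psi(x_{i,l})-m\sum_{i=1}^N\Psi_{i-1}z_i,\qquad
\bar f(\x;\xi)=\bar F(\x)+\sum_{i=1}^N\pi_i\nu_i,
\]
where
\[
\pi_i=\Psi_{i-1}\prod_{k=i}^N(1-\Psi_k),\qquad \nu_i=mz_i-\frac{m\chi}p\phi(x_{i,l_*}).
\]
Let $M=\lfloor m/4\rfloor+1$. Suppose that a set $\UM$ of coordinates has last nonempty row $i$, with $a$ elements in that row. Its \emph{level} is $\ell(\UM)=(i-1)M+\min\{a,M\}$. We set $\ell(\emptyset)=0$.

\begin{lemma}\label{lem:hard}
The functions above have the following properties.
\begin{enumerate}
\item[(i)] $\nabla\bar F$ is $218$-Lipschitz, and $\bar F(\0)-\inf\bar F\le2mN$.
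\item[(ii)] $\EB_\xi\bar f=\bar F$, $\EB_\xi\nabla\bar f=\nabla\bar F$, and $\|\nabla\bar f(\x;\xi)-\nabla\bar F(\x)\|\le58m\max\{1,\chi/p\}$. If $m=p=1$, then $\bar f=\bar F$.
\item[(iii)] If $\supp(\x)\subseteq\UM$, then $\ell\big(\UM\cup\supp\nabla\bar f(\x;\xi)\big)\le\ell(\UM)+\chi$.
\item[(iv)] If $\supp(\x)\subseteq\UM$ and $\ell(\UM)<NM$, then $\|\nabla\bar F(\x)\|^2\ge m/50$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Differentiation gives
\begin{align}\label{eq:partial}
\partial_{i,l}\bar F=\psi'(x_{i,l})-\kappa_i\phi'(x_{i,l}),\qquad \kappa_i=\Psi_{i-1}+\Psi'(z_i)z_{i+1}\in[0,13].
\end{align}
For two points $\x$ and $\tilde\x$, we have $\|z-\tilde z\|\le\|\x-\tilde\x\|/\sqrt m$ and
\[
|\kappa_i-\tilde\kappa_i|\le6|z_{i-1}-\tilde z_{i-1}|+192|z_i-\tilde z_i|+6|z_{i+1}-\tilde z_{i+1}| .
\]
Hence $\|\nabla\bar F(\x)-\nabla\bar F(\tilde\x)\|\le14\|\x-\tilde\x\|+\sqrt m\|\kappa-\tilde\kappa\|\le218\|\x-\tilde\x\|$. Also, $\bar F(\0)\le0$ and $\bar F\ge-2mN$.

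(ii) The instance $\xi$ takes finitely many values and $\EB_\xi\nu_i=0$, which gives unbiasedness. If $m=p=1$, then $\nu_i=0$. For the norm bound, let $\mu=m\max\{1,\chi/p\}$. Then $|\nu_i|\le2\mu$ and $\|\nabla\nu_i\|\le2\mu$. Telescoping, with $\Psi_0=1$, gives
\begin{align}\label{eq:tele}
\sum_{i=0}^{k}\Psi_i\prod_{s=i+1}^{k}(1-\Psi_s)=1\qquad(0\le k\le N).
\end{align}
Thus $\sum_i\pi_i\le1$ and $\|\sum_i\pi_i\nabla\nu_i\|\le2\mu$.

For $1\le k\le N$, let $Q_k=\prod_{s=k+1}^N(1-\Psi_s)$, and regard each $\pi_i$ as a polynomial in $\Psi_1,\ldots,\Psi_N$. The derivative $\partial\pi_i/\partial\Psi_k$ equals $0$ for $i>k+1$ and $Q_k$ for $i=k+1$. For $i\le k$, it equals $-Q_k\Psi_{i-1}\prod_{s=i}^{k-1}(1-\Psi_s)$. By~\eqref{eq:tele}, $\sum_i|\partial\pi_i/\partial\Psi_k|\le2Q_k$. Since $\|\nabla z_k\|\le1$, row $k$ of $\sum_i\nu_i\nabla\pi_i$ has norm at most $4\mu Q_k\Psi'(z_k)$. Using $Q_k\le1$ and~\eqref{eq:tele} again,
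\[
\Big\|\sum_i\nu_i\nabla\pi_i\Big\|^2\le16\cdot192\,\mu^2\sum_{k=1}^N\Psi_kQ_k\le(56\mu)^2 .
\]
The two parts add up to at most $58\mu$.

(iii) No level exceeds $NM$, so we may assume $\ell(\UM)=(i-1)M+a$ with $1\le i\le N$ and $0\le a<M$. Then $\UM$ has exactly $a\le m/4$ elements in row $i$ and none in later rows. For all $k\ge i$, it follows that $z_k\le\frac54$, so $\Psi_k=\Psi'(z_k)=0$ and $\pi_k=\Psi_{k-1}$. In particular, the partial derivatives of $\pi_1,\ldots,\pi_N$ with respect to these rows vanish. For a coordinate $(k,l)\notin\UM$ with $k\ge i$, we have $x_{k,l}=0$ and therefore
\[
\partial_{k,l}\bar f=-\Psi_{k-1}+\Psi_{k-1}\Big(1-\frac{m\chi}p\IB(l=l_*)\Big)=-\Psi_{k-1}\frac{m\chi}p\IB(l=l_*).
\]
This is zero unless $k=i$, $l=l_*$ and $\chi=1$. So row $i$ gains at most $\chi$ elements, and the later rows stay empty.

(iv) As in (iii), $z_N\le\frac54$. Let $k\ge1$ be the first index with $z_k<\frac32$. Then $\Psi_{k-1}=1$, so $\kappa_k\ge1$. At least $m/8$ entries of row $k$ are at most $1$, since otherwise $z_k>\frac78\cdot\frac74>\frac32$. Each such entry has $\phi'\ge\frac25$ or $\psi'=-1$, so its partial derivative~\eqref{eq:partial} is at most $-\frac25$. Hence $\|\nabla\bar F(\x)\|^2\ge\frac m8\cdot\frac4{25}=\frac m{50}$.
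\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $S=\sqrt{L\Delta\sigma^2/T}$, $\delta=KL\Delta/T$, $R=\min\{R_2,R_q\}$, and
\[
\rho=\min\{L\Delta,\max\{S,\delta,R\}\}.
\]
Since $T\ge K$, we have $\delta\le\rho\le L\Delta$. Also $\rho\ge\frac13\min\{L\Delta,S+\delta+R\}$. It therefore suffices to show that $\|\nabla F(\bar\w)\|^2\ge10^{-6}\rho$ with probability at least $\frac12$.

With $m$ and $p$ to be chosen below, set
\[
N=\Big\lceil\frac{24L\Delta}\rho\Big\rceil\le\frac{25L\Delta}\rho,\qquad
\lambda=\sqrt{\frac{\rho}{20000\,m}},\qquad
f(\w;\xi)=\frac{218\lambda^2}L\,\bar f\Big(\frac{L\w}{218\lambda};\xi\Big).
\]
The gradients of $f$ and $F$ are $\lambda$ times those of $\bar f$ and $\bar F$ at the rescaled point. By Lemma~\ref{lem:hard}(i), $\nabla F$ is $L$-Lipschitz and $F(\0)-F^*\le436\lambda^2mN/L\le\Delta$. By Lemma~\ref{lem:hard}(iv),
\begin{align}\label{eq:goal}
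\ell(\UM_T)<NM\quad\Longrightarrow\quad\|\nabla F(\bar\w)\|^2\ge\frac{\lambda^2m}{50}=10^{-6}\rho .
\end{align}

Let a job take time $1$ if its instance has $\chi=1$, and time $p$ if $\chi=0$. Communication and server updates take no time. The server receives the jobs in order of completion, with ties broken by worker index. Then $j_t$ is determined by the $\xi_j$ with $j\le t$, so these are valid data-dependent delays. If $p=1$, they are deterministic. By the definition of $\rho$, one of the following cases holds.

\underline{Case 1: $\rho\le S$.} Take $p=1$ and $m=\lceil T\rho/(L\Delta)\rceil$. Since $\rho\ge\delta$, we have $m\le2T\rho/(L\Delta)$. By Lemma~\ref{lem:hard}(ii), the squared norm of the noise is always at most
\[
58^2\lambda^2m^2\le\frac{m\rho}{2}\le\frac{T\rho^2}{L\Delta}\le\sigma^2 .
\]
So Assumptions~\ref{as:var} and~\ref{as:moment} hold. Since $\supp(\w_{j_t^+})\subseteq\UM_t$, Lemma~\ref{lem:hard}(iii) gives $\ell(\UM_{t+1})\le\ell(\UM_t)+1$. Thus $\ell(\UM_T)\le T<Nm/4<NM$, and~\eqref{eq:goal} applies with probability one.

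\underline{Case 2: $\rho=\delta$ or $\rho\le R$.} Take $m=1$ and $p=\delta/\rho$. If $\rho=\delta$, there is no noise. Otherwise, let $r\in\{2,q\}$. The $L^r$ norm of $\max\{1,\chi/p\}$ is at most $\sqrt2\,p^{-(1-1/r)}$. By Lemma~\ref{lem:hard}(ii), $\rho\le R_r$ and~\eqref{eq:Rid}, the squared $L^r$ norm of the noise is at most
\[
2\cdot58^2\lambda^2p^{-(2-\frac2r)}\le\rho^{3-\frac2r}\delta^{-(2-\frac2r)}\le\sigma_r^2 .
\]
So Assumptions~\ref{as:var} and~\ref{as:moment} hold.

Here $M=1$, and the level of a set is its largest row index. We claim that at any time $\tau$, the union of the supports received so far has level at most $\tau$. We argue by induction over the arrivals. A job that starts at time $\tau_0$ has a parameter whose support has level at most $\tau_0$. By Lemma~\ref{lem:hard}(iii), the support of its gradient has level at most $\tau_0+\chi$. This is at most its completion time, which proves the claim.

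It remains to show that, with probability at least $\frac12$, the first $T$ arrivals occur before time $N$. The completion times do not depend on the parameters, so we may let the timing process run forever. Each worker then completes infinitely many jobs. A job is assigned to a worker before its instance is drawn, so for every $k$ the $k$-th job of each worker has expected duration $p+(1-p)p\le2p$. Let $s=\lceil2T/K\rceil\le3T/K$. The expected time for a worker to complete $s$ jobs is at most
\[
2ps\le\frac{6pT}K=\frac{6L\Delta}\rho\le\frac N4 .
\]
Call a worker late if this time is at least $N$. By Markov's inequality, each worker is late with probability at most $\frac14$. By Markov's inequality again, fewer than $K/2$ workers are late with probability at least $\frac12$. On that event, at least $Ks/2\ge T$ jobs are completed before time $N$. Then $\ell(\UM_T)<N=NM$, and~\eqref{eq:goal} applies.

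For the statement about data-independent delays, omit $R$ from the definition of $\rho$. Then $\rho\le S$ or $\rho=\delta$. Both cases use $p=1$, so the delays are deterministic.
\end{proof}

\end{document}
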